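# A Two-Group Line Search Algorithm with an Improved Worst-Case Bound for Square Systems of Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

Jin and Wang divide a system of nonlinear equations into an objective group and a constraint group, and conclude that their algorithm obtains a solution when the gradients are linearly independent. We give a quantitative form of this conclusion for square systems, using a different two-group algorithm. Let the Jacobian be $L$-Lipschitz, with singular values at least $\mu$ wherever the residual is at most its initial value $\Delta$. The best general bound known to us is $O(T)$ evaluations before quadratic convergence begins, where $T=L\Delta/\mu^2$. Given $L$ and $\mu$, our randomized algorithm needs $O(T^{1-2^{1-n}+\beta})$ in expectation, for each fixed dimension $n\ge2$ and each $\beta>0$. If at most $d$ singular values lie below a known fixed threshold on the same set, the dependence on $\mu$ falls from $\mu^{-2}$ to $\mu^{-2+2^{1-d}-\beta}$, with constants independent of $n$. For $d=1$, the exponent $1$ is optimal among dimension-independent bounds.

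## 1. Introduction

This paper concerns the square system

$$c_i(x)=0,\quad i=1,2,\ldots,n, \tag{1.1}$$

where $c=(c_1,\ldots,c_n)^T:R^n\to R^n$ has a Lipschitz continuous Jacobian $J$. An *evaluation* is the computation of $c$ and $J$ at one point.

Newton's method needs a globalization strategy to solve (1.1) from a remote starting point. One such strategy is the filter of Fletcher and Leyffer [1], developed for line searches by Wächter and Biegler [2]. Nie et al. [3] applied it to equations by treating some of them as constraints and minimizing the squares of the rest.

Jin and Wang [4] made this method nonmonotone and changed the groups only when necessary. Their Theorems 3.3 and 3.6 assume bounded iterates and steps, bounded and uniformly positive definite Hessian approximations, and constraint gradients of full rank. They state that some accumulation point is a solution or a local infeasible point, and that a solution is obtained if all the gradients are linearly independent. No rate is given.

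For other methods, the last assertion has a quantitative form. Let $L$ be a Lipschitz constant of $J$ and let $\Delta=\|c(x_0)\|$. Suppose the singular values of $J$ are at least $\mu$ wherever $\|c\|\le\Delta$, and put

$$T=L\Delta/\mu^2. \tag{1.2}$$

Nesterov's modified Gauss–Newton method [5] and the damped Newton method [6] reach the region of quadratic convergence in $O(T)$ evaluations. Yudin and Gasnikov [7] recently proved that this order is optimal for methods of Gauss–Newton type. Their hard instance is one equation in many unknowns, so it does not settle the square case.

Related work concerns stationary points of smooth functions in low dimension [8–10]. In the plane, the bound of Hollender and Zampetakis [10] corresponds to $T^{1/2}$. For $n\ge3$, the corresponding bounds in these papers are no smaller than $T$.

We show that dividing the equations into two groups lowers the exponent. Suppose that at most $d$ singular values are below $\sigma$ at each point of the level set. This is a uniform version of the rank assumption in [4], with $d$ equations in the objective group. For fixed $L,\Delta,\sigma,d$, our algorithm reaches the region of quadratic convergence in

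$$O\big(\mu^{-(2-2^{1-d})-\beta}\big)$$

expected evaluations, for any prescribed $\beta>0$. Up to $\beta$, the exponent $2$ is thus replaced by $1,\frac32,\frac74,\ldots$ for $d=1,2,3,\ldots$, in every dimension. For $d=n\ge2$ the additional assumption is void, and we obtain $O(T^{1-2^{1-n}+\beta})$ with a constant depending on $n$ and $\beta$. To our knowledge, no bound $O(T^\theta)$ with $\theta<1$ was known for any $n\ge3$.

The idea is that continuation along a segment in the space of residuals is slow only where a reduced Jacobian has small determinant. If a randomly shifted segment requires many steps, the points with a smaller residual must therefore fill a large volume, and sampling finds one of them.

Several ingredients are classical. The splitting is a Lyapunov–Schmidt reduction. Taking long steps despite one small singular value is the principle of pseudo-arclength continuation [11]. Sampling before a local search goes back to Aldous [12] and is used in [8]. Averaging the cost of path following by integral geometry appears in [13, 14]. Our contribution is the recursion over the size of the objective group and the bound it yields.

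The algorithm uses no filter or Hessian approximation, and boundedness of the iterates is not assumed. It does require $L,\mu,\sigma,d$ as input. We improve only the assertion of [4] about solutions, and claim nothing new about local infeasible points or nonsquare systems.

Section 2 states the algorithm, Section 3 proves the upper bound, and Section 4 gives a lower bound for $d=1$.

## 2. A Two-Group Line Search Algorithm

Norms are Euclidean or spectral, and $B(y,r)$ is a closed ball. The singular values of $J(x)$ are listed in *increasing* order, $\sigma_1(x)\le\cdots\le\sigma_n(x)$, and $\sigma_{n+1}(x)=\infty$. Arithmetic is exact.

Replacing $c(x)$ by $(L/\mu^2)c(\mu x/L)$ makes $L=\mu=1$. It turns $\Delta$ into $T$, the threshold $\sigma$ into $\sigma/\mu$, and a tolerance $\epsilon$ into $L\epsilon/\mu^2$. **All algorithms and lemmas are stated in these units.** We write $\mathcal B=B(0,T)$.

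The damped Newton step towards a target $y$ is

$$x^+=x-\min\{1,1/\rho\}\,J(x)^{-1}(c(x)-y),\qquad \rho=\|c(x)-y\|. \tag{2.1}$$

To form the groups at $x$, take a singular value decomposition $J(x)=\sum_i\sigma_i(x)u_iv_i^T$. The *splitting of order $j$* consists of

$$V=\operatorname{span}(v_1,\ldots,v_j),\quad W=\operatorname{span}(u_1,\ldots,u_j),\quad P=\sum_{i>j}u_iu_i^T,\quad J^\#=\sum_{i>j}\frac{v_iu_i^T}{\sigma_i(x)}.$$

The $n-j$ equations $P(c-y)=0$ are the constraints, and the component of $c-y$ in $W$ is the objective group. Let $r>0$ satisfy

$$\sigma_{j+1}(x)\ge8r,\qquad \|J^\#(c(x)-y)\|\le 3r/4. \tag{2.2}$$

For $t\in V$ with $\|t\|\le r$, we restore the constraints by the iteration

$$z_0=0,\qquad z_{k+1}=z_k-J^\#\big(c(x+t+z_k)-y\big). \tag{2.3}$$

The *trial point* is $\widehat X(t)=x+t+z_k$, where $k$ is the least integer with $4^k\ge800(1+r)^2$.

Fix $\delta\in(0,1]$ and set

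$$\eta=\frac1{100},\qquad \gamma=\frac14\,16^{-1/\delta},\qquad \ell_{\min}=(24/\gamma)^{2/\delta},\qquad R(\ell)=2\ell^{1+\delta}. \tag{2.4}$$

*Algorithm 2.1.*

*Step* 1. Given $x_0,d,\sigma,\delta,\epsilon$, set $k=0$.

*Step* 2. Put $\rho_k=\|c(x_k)\|$. If $\rho_k\le\epsilon$, stop.

*Step* 3. Put $G_k=T-\rho_k$ and

$$\ell_k=\begin{cases}\min\{\sigma/16,\ \sqrt{G_k}/4\},&d=1,\\ \min\{(\sigma/2)^{1/(1+\delta)},\ G_k/2\},&d\ge2.\end{cases}$$

*Step* 4. If $\rho_k\le1$ or $\ell_k<1$, obtain $x_{k+1}$ from (2.1) with $y=0$ and go to Step 6.

*Step* 5. Put $y_k=\max\{0,1-\ell_k/\rho_k\}\,c(x_k)$. Set $x_{k+1}=\mathrm{Line}(x_k,y_k,\ell_k)$ if $d=1$, and $x_{k+1}=\mathrm{Reduce}_d(x_k,y_k,\ell_k)$ otherwise.

*Step* 6. Increase $k$ by one and go to Step 2.

Both subroutines seek a point whose value is within $\eta$ of the target.

*Line Search Algorithm* $\mathrm{Line}(x,y,h)$

*Step L1.* Form the splitting of order $1$ at $x$ and put $r=2h$. If (2.2) fails, report failure. Otherwise perform Steps L2 and L3 for each sign $\varsigma=\pm1$.

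*Step L2.* Bisect $[-r,r]$ until the interval has length at most $\eta$. At a midpoint $t$, keep the left half if $\varsigma u_1^T(c(\widehat X(tv_1))-y)>0$, and the right half otherwise.

*Step L3.* Let $\hat x$ be the trial point at the midpoint of the final interval. If $J(\hat x)$ is invertible and $s=J(\hat x)^{-1}(y-c(\hat x))$ satisfies $\|s\|\le4\eta$, return $\hat x+s$.

*Step L4.* If neither sign produced a point, report failure.

*Reduction Algorithm* $\mathrm{Reduce}_j(x,y,\ell)$, for $2\le j\le n$

*Step R1.* If $\ell\le\ell_{\min}$, repeat (2.1) until $\|c-y\|\le\eta$ and return the result. Otherwise form the splitting of order $j$ at $x$ and put

$$r=\gamma\ell^{1+\delta},\qquad a=\ell^{2^{1-j}},\qquad b_i=a^{2^{i-1}}\quad(2\le i<j),\qquad M=\lceil\ell/a\rceil.$$

*Step R2* (sampling). Draw $M$ independent uniform points $t$ from $V\cap B(0,r)$. If one satisfies $\|c(\widehat X(t))-y\|\le(1-\gamma)\ell$, return $\mathrm{Reduce}_j(\widehat X(t),y,(1-\gamma)\ell)$.

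*Step R3* (random segment). Put $w=(I-P)(c(x)-y)$, and draw $\zeta$ uniformly from $W\cap B(0,\gamma\ell/2)$, independently of the samples. Let $Y(\tau)$, $0\le\tau\le H$, be the segment from $y+\zeta+(1-2\gamma)w$ to $y+\zeta$, parametrized by length. Divide $[0,H]$ by a grid into $\lceil H/\eta\rceil$ equal parts. Set $\tau=0$ and

$$\tilde x=\mathrm{Reduce}_j\big(x-J^\#(c(x)-y),\ Y(0),\ 4\gamma\ell\big).$$

*Step R4* (continuation). While $\tau<H$, make one of the following moves and then replace $\tau$ by $\tau'$.

*Step R4.1* (regrouping move). Suppose $\sigma_{i+1}(\tilde x)\ge R(b_i)$ for some $2\le i<j$. Let $\tau'$ be the last grid point with $\tau'-\tau\le b_i-\eta$. Replace $\tilde x$ by $\mathrm{Reduce}_i(\tilde x,Y(\tau'),b_i)$.

*Step R4.2* (line move). Otherwise put $h=\min\{\sigma_2(\tilde x),a\}/16$. Call a grid point $s\ge\tau$ *successful* if $s=\tau$ or if $\mathrm{Line}(\tilde x,Y(s),h)$ returns a point. If $H$ is successful, put $\tau'=H$. If not, use bisection, keeping a successful left end and an unsuccessful right end, to find adjacent grid points $\tau'<\tau''$ of these two kinds. Replace $\tilde x$ by the point returned for $\tau'$.

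*Step R5.* Return $\mathrm{Reduce}_j(\tilde x,y,4\gamma\ell)$.

## 3. Global Convergence and Complexity of the Algorithm

Let $\Omega=\{x:\|c(x)\|\le\Delta\}$. In the original units, our hypotheses are as follows.

*Assumptions.* (A1) $\|J(x)-J(x')\|\le L\|x-x'\|$ for all $x,x'\in R^n$, where $L>0$.

(A2) $\sigma_1(x)\ge\mu>0$ for all $x\in\Omega$.

(A3) $\sigma_{d+1}(x)\ge\sigma$ for all $x\in\Omega$, where $1\le d\le n$ and $\sigma\ge\mu$.

Assumptions A1 and A2 are those of the uniformly nondegenerate case in [7]. Assumption A3 holds if, at each point of $\Omega$, some $n-d$ of the gradients form a matrix with least singular value at least $\sigma$. It always holds with $d=n$ and $\sigma=\infty$. The set $\Omega$ need not be bounded or connected.

All lemmas assume A1 and A2 in the units of Section 2. Thus each $\sigma_i$, $i\le n$, is $1$-Lipschitz, $\sigma_1(x)\ge1$ whenever $c(x)\in\mathcal B$, and

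$$\|c(x+s)-c(x)-J(x)s\|\le\|s\|^2/2. \tag{3.1}$$

The letter $C$ denotes constants depending only on $d$ and $\delta$. The first lemma is standard; see [6] for its second part.

**Lemma 3.1.** (i) *Every polygonal path in $\mathcal B$ that starts at $c(x)$ and is parametrized by length equals $c\circ\xi$ for a piecewise $C^1$ path $\xi$ starting at $x$. This lift satisfies $\|\xi'\|\le1/\sigma_1(\xi)\le1$.*

(ii) *If $c(x)\in\mathcal B$, step (2.1) reduces $\rho$ to at most $\rho-1/2$ when $\rho\ge1$, and to at most $\rho^2/2$ when $\rho\le1$. The length of the step is at most twice the decrease of $\rho$.*

*Proof.* The inverse function theorem gives a local lift with the stated speed. A $1$-Lipschitz lift has a limit at the end of its interval. The value of $c$ there lies in $\mathcal B$, so the lift can be continued. This proves (i).

For (ii), put $\alpha=\min\{1,1/\rho\}$. The step has length at most $\alpha\rho\le1$. By (3.1), the new residual is at most $\rho-\alpha\rho+(\alpha\rho)^2/2$. All three claims follow. □

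**Lemma 3.2.** *Suppose (2.2) holds. For each $t\in V\cap B(0,r)$ there is exactly one $z(t)\in V^\perp\cap B(0,r)$ such that $X(t)=x+t+z(t)$ satisfies $P(c(X(t))-y)=0$. The map $z$ is $C^1$ with $\|z'\|\le1/4$, and*

$$\|\widehat X(t)-x\|\le\sqrt2r,\qquad \|\widehat X(t)-X(t)\|\le\eta,\qquad \|c(\widehat X(t))-c(X(t))\|\le\eta. \tag{3.2}$$

*Let $g(t)=c(X(t))-y\in W$. Wherever $J(X(t))$ is invertible,*

$$0<|\det g'(t)|\le3^j\prod_{i=1}^j\sigma_i(X(t)). \tag{3.3}$$

*Proof.* For $j=n$ we have $z=0$ and the claims are immediate. Let $j<n$, $\kappa=\sigma_{j+1}(x)$, and $e(s)=c(x+s)-c(x)-J(x)s$. On $B(0,\sqrt2r)$, the map $e$ is bounded by $r^2$ and has Lipschitz constant $\sqrt2r\le\kappa/5$. Iteration (2.3) applies the map

$$z\mapsto-J^\#(c(x)-y)-J^\#e(t+z).$$

This map sends $V^\perp\cap B(0,r)$ into $V^\perp\cap B(0,7r/8)$ and contracts by a factor less than $1/4$. Its fixed points are exactly the solutions of the constraints. Hence $z=z(t)$ exists, is unique, and satisfies $\|z_k-z\|\le4^{-k}r$. Since $J(x)J^\#=P$,

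$$c(x+t+z_k)-c(X(t))=\big[e(t+z_k)-e(t+z)\big]-P\big[e(t+z_{k-1})-e(t+z)\big].$$

The right side has norm at most $8r^24^{-k}$. This proves (3.2).

Write $J(X(t))$ in blocks $J_{11},J_{12},J_{21},J_{22}$, as a map from $V\oplus V^\perp$ to $W\oplus W^\perp$. The matrix $J(x)$ is block diagonal and differs from it by at most $\kappa/5$. Therefore

$$\|J_{11}\|\le\frac{6\kappa}5,\qquad \|J_{12}\|,\ \|J_{21}\|\le\frac\kappa5,\qquad \|J_{22}^{-1}\|\le\frac5{4\kappa}.$$

The implicit function theorem gives $z'=-J_{22}^{-1}J_{21}$ and $g'=J_{11}-J_{12}J_{22}^{-1}J_{21}$. Thus $\|z'\|\le1/4$ and $\|g'\|\le5\kappa/4$. If $J(X(t))$ is invertible, so is the Schur complement $g'$, and

$$J(X(t))^{-1}=\begin{pmatrix}I\\ z'\end{pmatrix}(g')^{-1}\begin{pmatrix}I&-J_{12}J_{22}^{-1}\end{pmatrix}+\begin{pmatrix}0&0\\0&J_{22}^{-1}\end{pmatrix}.$$

Let $\lambda_1\le\cdots\le\lambda_j\le5\kappa/4$ be the singular values of $g'$. Comparing the $i$th largest singular values in this identity gives

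$$\frac1{\sigma_i(X(t))}\le\frac{17}{16\lambda_i}+\frac5{4\kappa}\le\frac3{\lambda_i}.$$

Multiplying over $i\le j$ proves (3.3). □

**Lemma 3.3.** *Let $h\ge1/16$ and $\sigma_2(x)\ge16h$. Then $\mathrm{Line}(x,y,h)$ uses $O(\log^2(2+h))$ evaluations. Any returned point $x'$ satisfies $\|c(x')-y\|\le\eta$ and $\|x'-x\|\le4h$. A point is returned whenever $B(y,15h^2+1)\subset\mathcal B$ and $c(x^*)=y$ for some $x^*\in B(x,h)$.*

*Proof.* There are $O(\log(2+h))$ trial points, each costing $O(\log(2+h))$ evaluations. By (3.1), a returned point has $\|c(x')-y\|\le8\eta^2\le\eta$. Also $\|x'-x\|\le2\sqrt2h+4\eta\le4h$.

Now assume the hypotheses of the last assertion. By (3.1), $\|J^\#(c(x)-y)\|\le h+h/32$, so (2.2) holds. Identify $V$ with $R$ and write $c(X(t))-y=\phi(t)u_1$. By uniqueness in Lemma 3.2, $x^*=X(t^*)$ for some $|t^*|\le h$.

We claim that $\phi'$ has no zero. If $\phi'(t)=0$, then $J(X(t))X'(t)=0$, so $J(X(t))^T\omega=0$ for some unit vector $\omega$. Hence $\|J(x)^T\omega\|\le\sqrt2r$. This gives $\|P\omega\|\le1/5$ and $|\omega^Tu_1|\ge1/2$. Apply (3.1) at $X(t)$ with increment $x^*-X(t)$, and take the component along $\omega$. We obtain

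$$|\phi(t)|\le\|x^*-X(t)\|^2\le(1+2\sqrt2)^2h^2\le15h^2.$$

Thus $c(X(t))\in\mathcal B$, and the singularity of $J(X(t))$ contradicts A2.

Consider the sign $\varsigma$ for which $\varsigma\phi$ is increasing. Wherever $|\phi|\le1$, A2 gives $|\phi'|=\|J(X)X'\|\ge1$. Hence $|\phi(t)|\ge\min\{1,|t-t^*|\}$. By (3.2), the sign computed in Step L2 is correct unless the midpoint is within $\eta$ of $t^*$. In either case, the retained interval remains within distance $\eta$ of $t^*$.

The final midpoint is therefore within $3\eta/2$ of $t^*$. It follows that $\|\hat x-x^*\|\le3\eta$ and $\sigma_1(\hat x)\ge1-3\eta$. By (3.1),

$$\|s\|\le3\eta+\frac{9\eta^2}{2(1-3\eta)}\le4\eta,$$

so Step L3 returns a point. □

A call $\mathrm{Reduce}_j(x,y,\ell)$ is *admissible* if

$$\ell\ge1,\qquad \|c(x)-y\|\le\ell,\qquad B(y,2\ell)\subset\mathcal B,\qquad \sigma_{j+1}(x)\ge R(\ell). \tag{3.4}$$

A move in Step R4 is *final* if $\tau'=H$.

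**Lemma 3.4.** *For every outcome of the random choices, an admissible call makes only admissible recursive calls and returns a point $x'$ with*

$$\|c(x')-y\|\le\eta,\qquad \|x'-x\|\le R(\ell).$$

*Throughout Step R4, $\|c(\tilde x)-Y(\tau)\|\le\eta$ and $B(\tilde x,\sqrt\ell)\subset B(x,r)$. A nonfinal regrouping move advances $\tau$ by at least $b_i/2$, and a nonfinal line move advances it by at least $h/2$.*

*Proof.* We use induction on $j$ and, for fixed $j$, on the number of multiplications by $1-\gamma$ needed to bring $\ell$ to at most $\ell_{\min}$. For $\ell\le\ell_{\min}$, Lemma 3.1(ii) gives the result, with displacement at most $2\ell\le R(\ell)$.

Let $\ell>\ell_{\min}$. The numbers $a$ and $b_i$ lie in $[1,\sqrt\ell]$. From (2.4) we have $4\gamma\le1/16$, $\gamma\ell\ge24$, and

$$R((1-\gamma)\ell)\le R(\ell)-2r,\qquad R(4\gamma\ell)=r/2,\qquad 12\ell^{1+\delta/2}\le r/2. \tag{3.5}$$

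Moreover $8r\le R(\ell)$ and $\|J^\#(c(x)-y)\|\le\ell/R(\ell)\le1$, so (2.2) holds.

A trial point in Step R2 is within $2r$ of $x$. By the first inequality in (3.5), the call made there is admissible and its result is within $R(\ell)$ of $x$.

Suppose Step R3 is reached. We have $H\le\ell$ and

$$Y(\tau)-y\in W,\qquad \|Y(\tau)-y\|\le(1-3\gamma/2)\ell\qquad(0\le\tau\le H). \tag{3.6}$$

The point $x-J^\#(c(x)-y)$ is within $1$ of $x$. By (3.1), its value is within $1/2$ of $y+w$, hence within $4\gamma\ell$ of $Y(0)$. Also $B(Y(0),8\gamma\ell)\subset B(y,2\ell)$, and $\sigma_{j+1}\ge R(\ell)-r\ge r/2$ on $B(x,r)$. The call in Step R3 is thus admissible, and it ends within $1+r/2$ of $x$.

Consider a move starting with $\|c(\tilde x)-Y(\tau)\|\le\eta$. A regrouping move makes an admissible call, by its defining tests, (3.6), and $2b_i\le\ell$. If it is nonfinal, it advances by more than $b_i-2\eta\ge b_i/2$. Its displacement is at most $R(b_i)\le2b_i\ell^{\delta/2}$.

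For a line move, $h\ge1/16$ by A2, and $15h^2+1\le\ell$. Thus Lemma 3.3 applies to every target on the segment. Starting at $\tilde x$, lift the path that runs from $c(\tilde x)$ to $Y(\tau)$ and then along $Y$. Let $\xi(s)$ be the point of the lift over $Y(s)$. If the move is nonfinal, failure at $\tau''$ implies $\|\xi(\tau'')-\tilde x\|>h$. Consequently

$$\|\xi(\tau)-\tilde x\|\le\eta,\qquad \|\xi(\tau')-\tilde x\|>h-\eta. \tag{3.7}$$

Hence $\tau'-\tau>h-2\eta\ge h/2$. In particular, a point was returned for $\tau'$. The displacement is at most $4h$.

Both moves preserve the tolerance $\eta$, and the lower bounds on the advances show that Step R4 terminates. Each nonfinal move has displacement at most $8\ell^{\delta/2}$ times its advance. The final move has displacement at most $2\ell$. Therefore, at all times,

$$\|\tilde x-x\|+\sqrt\ell\le1+r/2+10\ell^{1+\delta/2}+\sqrt\ell\le r.$$

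At the end, $\|c(\tilde x)-y\|\le\gamma\ell/2+\eta$. So the call in Step R5 is admissible, and its result is within $3r/2\le R(\ell)$ of $x$. □

Call a line move *short* if it is nonfinal and $\sigma_2(\tilde x)<a$. The next lemma is the main estimate.

**Lemma 3.5.** *In an admissible call with $j\le d$ and $\ell>\ell_{\min}$, the expected number of short moves, excluding those inside recursive calls, is at most $C(\ell/a)\ell^{(j+1)\delta}$.*

*Proof.* Let $X$ and $g$ be the maps of Lemma 3.2 for the splitting in Step R1. With $j$-dimensional volumes, define

$$E=\{t\in V\cap B(0,r):\|g(t)\|\le(1-3\gamma/2)\ell\},\qquad p=\frac{\operatorname{vol}E}{\operatorname{vol}(V\cap B(0,r))}.$$

By (3.2), any sample in $E$ passes the test in Step R2. Thus Step R3 is reached with probability at most $(1-p)^M$.

On $E$, the derivative $g'$ is invertible by A2 and (3.3). For $q\in W$, put

$$\nu(q)=\sum_{t\in E,\ g(t)=q}\frac1{|\det g'(t)|}.$$

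The area formula gives

$$\int_W\nu(q)\,dq=\operatorname{vol}E. \tag{3.8}$$

Consider a short move and its lift $\xi$. By (3.7), there is a first $s_1\in[\tau,\tau']$ with $\|\xi(s_1)-\tilde x\|=h-\eta$. For $s\in[\tau,s_1]$, Lemma 3.4 gives $\xi(s)\in B(\tilde x,h)\subset B(x,r)$. By (3.6) and uniqueness in Lemma 3.2, $\xi(s)=X(t)$ for some $t\in E$.

Since the move is short, $\sigma_2(\tilde x)=16h$. Since no regrouping was possible, $\sigma_{i+1}(\tilde x)<2b_i^{1+\delta}$ for $2\le i<j$. Using $h\le b_i$, we get

$$\sigma_2(\xi(s))\le17h,\qquad \sigma_{i+1}(\xi(s))\le3b_i^{1+\delta}\quad(2\le i<j).$$

The thresholds satisfy $\prod_{i=2}^{j-1}b_i=a^{2^{j-1}-2}=\ell/a^2$, where the empty product for $j=2$ equals $1$. Hence (3.3) yields

$$\frac1{\sigma_1(\xi(s))}\le Ch\,\frac{\ell^{1+\delta}}{a^2}\,\nu(Y(s)-y).$$

The lift has length at least $h-2\eta\ge h/2$ on $[\tau,s_1]$. By Lemma 3.1(i),

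$$\frac h2\le\int_\tau^{s_1}\frac{ds}{\sigma_1(\xi(s))}\le Ch\,\frac{\ell^{1+\delta}}{a^2}\int_\tau^{\tau'}\nu(Y(s)-y)\,ds.$$

We cancel $h$ and sum over the short moves, whose intervals have disjoint interiors. Their number is at most

$$C\,\frac{\ell^{1+\delta}}{a^2}\int_0^H\nu(Y(s)-y)\,ds. \tag{3.9}$$

Because $\nu$ sums over all preimages in $E$, this holds whichever preimages the recursive calls return. The quantity (3.9) depends on the random choices only through $\zeta$.

Neither $H$ nor $Y(s)-y-\zeta$ depends on $\zeta$. By Fubini's theorem and (3.8), the mean of the integral in (3.9) is at most

$$\frac{\ell\operatorname{vol}E}{\operatorname{vol}(W\cap B(0,\gamma\ell/2))}=\ell\,p\,(2\ell^\delta)^j.$$

Finally, $\zeta$ is independent of the samples, and $p(1-p)^M\le1/M\le a/\ell$. The expected number of short moves is therefore at most

$$C\,\frac{\ell^{1+\delta}}{a^2}\cdot\ell^{1+j\delta}\cdot\frac a\ell=C\,\frac\ell a\,\ell^{(j+1)\delta}.\qquad\square$$

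**Lemma 3.6.** *For $2\le j\le d$, an admissible call of $\mathrm{Reduce}_j$ uses at most $C\ell^{\theta_j}$ evaluations in expectation, where*

$$\theta_j=1-2^{1-j}+(j+2)\delta.$$

*Proof.* We use the same induction as in Lemma 3.4. For $\ell\le\ell_{\min}$, the cost is bounded by Lemma 3.1(ii). Let $\ell>\ell_{\min}$, and note that $\ell^{\theta_j}=(\ell/a)\ell^{(j+2)\delta}$.

Sampling costs $O((\ell/a)\log\ell)$ evaluations. Each line move costs $O(\log^3\ell)$. A nonfinal line move that is not short advances by at least $a/32$, so there are at most $32\ell/a$ of these. Together with Lemma 3.5, this bounds the expected cost of sampling and line moves by $C\ell^{\theta_j}$.

Since $b_i^{2^{1-i}}=a$, the induction hypothesis bounds the expected cost of a regrouping move, conditional on the past, by $C(b_i/a)\ell^{(j+2)\delta}$. By Lemma 3.4, the numbers $b_i$ of all these moves always sum to at most $2H+\sqrt\ell\le3\ell$. Summing the conditional expectations gives at most $C\ell^{\theta_j}$.

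It remains to count the recursive calls of order $j$. Let $Q(\ell)$ be the supremum of the expected cost over admissible calls of order $j$ and scale $\ell$. We have shown that

$$Q(\ell)\le C'\ell^{\theta_j}+\max\{Q((1-\gamma)\ell),\ 2Q(4\gamma\ell)\},$$

where $C'$ depends only on $j$, $\delta$ and the constants for lower orders. Since $\theta_j\ge1/2$ and $4\gamma\le1/16$, both $(1-\gamma)^{\theta_j}$ and $2(4\gamma)^{\theta_j}$ are at most $1-\gamma/2$. The induction closes for any constant that covers the base case and is at least $2C'/\gamma$. □

We state the main result in the original units.

**Theorem 3.7.** *Suppose A1–A3 hold and $T=L\Delta/\mu^2\ge1$. For every $\epsilon>0$ and $\delta\in(0,1]$, Algorithm 2.1 terminates, for every outcome of its random choices, at a point with $\|c(x)\|\le\epsilon$. It uses at most*

$$N+\log_2\log_2\Big(2+\frac{\mu^2}{L\epsilon}\Big)+3$$

*evaluations, where $N$ counts those made in iterations that start with $\|c(x_k)\|>\mu^2/L$.*

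(i) *If $d\ge2$ and $S=\min\{\sigma/\mu,\,T\}$, then*

$$\mathbb E\,N\le C(d,\delta)\,T\,S^{-2^{1-d}+(d+4)\delta}. \tag{3.10}$$

(ii) *If $d=1$ and $S=\min\{\sigma/\mu,\,\sqrt T\}$, the algorithm is deterministic and, with an absolute constant $C$,*

$$N\le C\,\frac TS\log^2(2+S). \tag{3.11}$$

*If $\epsilon=0$, the iterates reach a solution of (1.1) or converge quadratically to one.*

*Proof.* We work in the scaled units. Suppose $c(x_k)\in\mathcal B$ and Step 5 is reached. Then $\|c(x_k)-y_k\|\le\ell_k$ and $B(y_k,G_k)\subset\mathcal B$.

If $d\ge2$, we have $2\ell_k\le G_k$ and $R(\ell_k)\le\sigma$, so the call is admissible. If $d=1$, we have $16\ell_k\le\sigma$ and $15\ell_k^2+1\le16\ell_k^2\le G_k$. Lemma 3.1(i) supplies a preimage of $y_k$ within $\ell_k$ of $x_k$, so the line search succeeds by Lemma 3.3. In both cases

$$\rho_{k+1}\le\max\{0,\rho_k-\ell_k\}+\eta.$$

Together with Lemma 3.1(ii), this shows that every $c(x_k)$ lies in $\mathcal B$. It also shows that every iteration with $\rho_k>1$, except possibly the last such iteration, satisfies

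$$G_{k+1}\ge G_k+\tfrac12\max\{1,\ell_k\}. \tag{3.12}$$

We now count the iterations with $\rho_k>1$.

Let $d\ge2$, and put $\bar\ell=\max\{1,\min\{(\sigma/2)^{1/(1+\delta)},T/2\}\}$. Then $\frac12S^{1/(1+\delta)}\le\bar\ell\le S\le T$. By (3.12), at most $2T/\bar\ell+1$ iterations have $\max\{1,\ell_k\}=\bar\ell$. In the others, $\ell_k=G_k/2<\bar\ell$, and the increment in (3.12) is $\max\{1/2,G_k/4\}$. There are $O(\log(2+\bar\ell))$ of those. By Lemma 3.6, each iteration has conditional expected cost at most $C\bar\ell^{\theta_d}$. Hence

$$\mathbb E\,N\le CT\,\bar\ell^{\theta_d-1}\log(2+\bar\ell)\le CT\,\bar\ell^{-2^{1-d}}S^{(d+3)\delta}.$$

Since $2^{1-d}/(1+\delta)\ge2^{1-d}-\delta$, this proves (3.10).

Let $d=1$. At most $32T/\sigma+1$ iterations have $\ell_k=\sigma/16$. In the others, (3.12) increases $\sqrt{G_k}$ by at least a positive absolute constant, so there are $O(\sqrt T)$ of them. Since $\ell_k\le S$, Lemma 3.3 gives (3.11).

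Once $\rho_k\le1$, all steps are full Newton steps of length at most $\rho_k$, and $\rho_{k+1}\le\rho_k^2/2$. This gives the doubly logarithmic term. If $\epsilon=0$ and the algorithm does not stop, the steps are summable and the limit is a solution. Its Jacobian is invertible by A2, so convergence is quadratic. □

**Corollary 3.8.** *Let $\beta>0$, and choose $\delta\le\min\{1,\beta/(d+4)\}$.*

(i) *Under A1–A3, with $L,\Delta,\sigma,d$ fixed and $\mu\to0$,*

$$\mathbb E\,N=O\big(\mu^{-2+2^{1-d}-\beta}\big),$$

*uniformly in $n$.*

(ii) *Under A1 and A2 alone, with $n\ge2$ and $T\ge1$, the choice $d=n$, $\sigma=\infty$ gives*

$$\mathbb E\,N\le C(n,\beta)\left(\frac{L\Delta}{\mu^2}\right)^{1-2^{1-n}+\beta}.$$

*In (i), $\sigma$ is taken finite.*

*Proof.* In (i), $S$ is a fixed multiple of $1/\mu$ for all small $\mu$. In (ii), $S=T$. Both statements follow from Theorem 3.7. □

## 4. A Worst-Case Example

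The following example shows that the exponent $1$ of $1/\mu$ for $d=1$ cannot be lowered in a bound independent of the dimension. It hides a path in a constant background, as in [15], and reveals one random vector per evaluation, as in [16].

*Example 4.1.* Fix smooth monotone functions with the following properties:

- $\chi_1=1$ on $[0,2]$ and $\chi_1=0$ on $[3,\infty)$;
- $\chi_2=0$ on $[0,3]$ and $\chi_2=2$ on $[4,\infty)$;
- $\chi_3=1$ on $[0,4]$ and $\chi_3=0$ on $[5,\infty)$;
- $\psi(t)=t$ on $[-2,2]$, and $\psi'=0$ outside $[-3,3]$;
- $\vartheta=0$ on $(-\infty,0]$, $\vartheta=1$ on $[1,\infty)$, and $\vartheta'\le2$.

For an integer $K\ge1$, let $q=\lceil\log_2(2K)\rceil$ and $n=q+1$. Let $\omega_1,\ldots,\omega_K$ be independent and uniform in the unit ball of $R^q$. For $x=(s,z)\in R\times R^q$, put

$$\Gamma(s)=10\sum_{i=1}^K\vartheta(s-i+1)\,\omega_i,\qquad u=z-\Gamma(s),$$

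$$c(x)=\Big(\chi_1(\|u\|)\,\psi\big(1-\tfrac s{2K}\big)+\chi_2(\|u\|),\ \ \chi_3(\|u\|)\,u\Big). \tag{4.1}$$

Take $x_0=0$, so that $\Delta=1$.

We first check the assumptions. At most one term of $\Gamma$ varies at any $s$, so $\|\Gamma'\|\le20$ and $\|\Gamma''\|$ is bounded by an absolute constant. The functions $\chi_i$ are constant near zero and beyond $5$. Hence A1 holds with an absolute constant $L\ge1$.

If $1<\|u\|\le4$, the second block of $c$ has norm greater than $1$. If $\|u\|\ge4$, the first component equals $2$. Thus $\|u\|\le1$ and $|1-s/(2K)|\le1$ on $\Omega$, and there

$$c(x)=\Big(1-\frac s{2K},\,u\Big),\qquad J(x)=\begin{pmatrix}-1/(2K)&0\\-\Gamma'(s)&I\end{pmatrix}.$$

The last $q$ rows have least singular value at least $1$, and $\|J^{-1}\|\le43K$. So A2 and A3 hold with $d=1$, $\sigma=1$ and $\mu=1/(43K)$.

Consider any deterministic algorithm that accesses $c$ through evaluations, and count its output as an evaluated point. Wherever $\|u\|>5$, an evaluation returns $c=(2,0)$ and $J=0$. Simulate the algorithm by giving this answer to its $i$th point $(s^i,z^i)$ when $s^i\ge i$, and the true answer otherwise. By induction, the $i$th simulated point depends only on $\omega_1,\ldots,\omega_{i-1}$.

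If $i\le K$ and $s^i\ge i$, then $\Gamma(s^i)$ is $10\omega_i$ plus terms determined by the other vectors. Conditional on those vectors, the event $\|z^i-\Gamma(s^i)\|\le5$ confines $\omega_i$ to a ball of radius $1/2$, so it has probability at most $2^{-q}$.

With probability at least $1-K2^{-q}\ge1/2$, none of these events occurs. The simulation then agrees with the actual run for $K$ evaluations. None of those points has $\|c\|\le1/2$, since that requires $s\ge K$ and $\|u\|\le1/2$.

Averaging over internal random choices extends this conclusion to randomized algorithms. For every algorithm, some system (4.1) therefore requires at least $K/2=1/(86\mu)$ evaluations in expectation to halve the residual. On these systems, (3.11) is $O(\mu^{-1}\log^2(1/\mu))$, which is optimal up to the logarithmic factor.

We do not know whether the exponent $2-2^{1-d}$ is optimal for $d\ge2$. The constants in (2.4) are very large when $\delta$ is small, so the improvement for $d\ge2$ is asymptotic, and we make no claim about numerical performance.
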